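# Adaptive Sensing under Log-Concave Priors Gains Only a Constant Factor

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the recovery of a random vector from $n$ linear measurements, each of which may be chosen after seeing the earlier outcomes. For Gaussian priors, it is classical that neither adaptivity nor nonlinear decoding improves on principal component analysis (PCA). We prove that this remains true, up to a universal constant, for every log-concave prior in every dimension: no scheme with $n$ adaptive measurements has smaller mean squared error than PCA with $C_0n$ components. The proof shows that one measurement lowers the expected effective dimension of a log-concave law by at most a constant. We then show that $2n$ fixed measurements match the best adaptive error up to a constant factor in three settings: exact measurements, noisy measurements, and regression from exact label queries. Finally, we show that if the queries are restricted and the target is a single parameter, adaptivity can give a polynomial gain even under a log-concave prior.

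## 1 Introduction

Suppose a learner must reconstruct a vector $X\in\mathbb R^d$ with a known prior from $n$ linear measurements. Early outcomes may reveal which directions are still uncertain, and an adaptive learner can spend the rest of its budget there. Under a Gaussian prior this is useless, since the posterior covariance does not depend on the outcomes. We ask how useful it can be when the prior is only *log-concave*.

Two examples motivate the question. **(1) Bayesian design for imaging:** Laplace priors on image gradients or wavelet coefficients are log-concave, and have been used to select measurements sequentially (Seeger and Nickisch, 2008). Their posterior covariance depends on the data, so sequential design might be expected to beat any fixed design by a growing factor. **(2) Active regression over a convex class:** If the target function is drawn uniformly from a convex body of hypotheses, each label cuts the version space by a hyperplane. The learner can then query wherever the remaining hypotheses disagree most.

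Most earlier comparisons of adaptive and non-adaptive schemes concern the worst case. On symmetric convex classes, deterministic adaptivity improves the error by a factor of at most two (Gal and Micchelli, 1980). Heinrich (2024) showed that randomized adaptivity can gain a power of $n$. Kunsch, Novak and Wnuk (2024) obtained a gain of nearly $\sqrt n$ for Euclidean recovery on the $\ell_1$ ball, and Krieg, Novak and Ullrich (2024, 2026) bounded the largest gain on convex sets. The average-case question was studied by Wasilkowski and Woźniakowski (1984), who showed that adaptivity does not help for Gaussian and, more generally, elliptically contoured priors. Limits are also known for particular product priors: see Gribonval, Cevher and Davies (2012) for i.i.d. Laplace signals under random Gaussian measurements, and Arias-Castro, Candès and Davenport (2013) for noisy adaptive sensing of sparse signals.

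These average-case results rely on rotational symmetry or on independent coordinates. We know of no earlier dimension-free comparison for general log-concave priors, or even for the uniform law on a general convex body.

**Contributions.** In Sec. 3, we prove that each measurement removes at most a constant amount of effective dimension in expectation. In Sec. 4, we deduce that $n$ adaptive measurements are worth at most $C_0n$ principal components (Thm. 1), and that $2n$ components suffice if a constant factor in error is allowed (Thm. 2). We extend the comparison to noisy measurements (Thm. 3) and to label queries (Thm. 4). In Sec. 5, we show that some loss in budget is unavoidable, and that the comparison fails for scalar targets with restricted queries (Thm. 5). Sec. 6 treats mixture priors.

**Technical tools.** An adaptive scheme may steer the posterior so that some direction has much larger variance than it had under the prior. We therefore track a bounded spectral function of the posterior covariance. Spectral potentials are standard in stochastic localization (Eldan, 2013), where information arrives through infinitesimal Gaussian observations. An exact measurement carries infinite information, and we control it by a pointwise estimate on hyperplane sections (Lemma 1). We use the recent thin-shell and slicing theorems, stated in Sec. 2. The link between thin-shell bounds and the stability of second moments under Brunn–Minkowski-type hypotheses goes back to Eldan and Klartag (2014).

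## 2 Problem Setup

A law is *log-concave* if it has a log-concave density on its affine hull. It is *isotropic* if it has mean zero and identity covariance. Let $X\in\mathbb R^d$ be log-concave. After translating and restricting to the affine hull, we assume that $X$ is centered with covariance $\Sigma\succ0$. Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $\Sigma$, and put
$$\tau_k:=\sum_{i>k}\lambda_i ,\qquad \tau_k:=0\ \text{ for } k\ge d.$$
Thus $\tau_k$ is the mean squared error of PCA with $k$ components.

**Sensing Scheme and Risk.** In round $t\le n$, an *adaptive scheme* selects a vector $u_t$ with $|u_t|\le1$, as a measurable function of the earlier outcomes and an independent random seed. It observes
$$y_t=\langle u_t,X\rangle+\sigma g_t,$$
where $\sigma\ge0$ and the $g_t$ are independent standard Gaussians. It then outputs any measurable estimate $\hat X$.

We denote by $\mathcal R_n^\sigma$ the infimum of $\mathbb E|X-\hat X|^2$ over such schemes, which may use full knowledge of the prior. We denote by $\mathcal L_n^\sigma$ the infimum over schemes with fixed directions and an affine estimate. The latter depends on the prior only through $\Sigma$. In lower bounds we condition on the seed, so schemes are deterministic, and we take $\hat X$ to be the posterior mean.

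**Facts on Log-Concave Laws.** We use the following results.

- **(F1)** Marginals of log-concave functions are log-concave (Prékopa, 1973). If $f$ is a log-concave density on $\mathbb R$ with distribution function $H$, then $f\circ H^{-1}$ is concave on $(0,1)$, since its derivative is $(\log f)'\circ H^{-1}$.
- **(F2)** If $Z$ is log-concave, $F$ is a polynomial of degree at most two, and $\mathbb P(|F(Z)|\le a)\ge1/2$, then $\|F(Z)\|_8\le Ca$ (Carbery and Wright, 2001).
- **(F3)** *Slicing.* An isotropic log-concave density on $\mathbb R^k$ is bounded by $C^k$ (Klartag and Lehec, 2025a).
- **(F4)** *Thin shell.* If $Z$ is centered and log-concave with covariance $A$, then $\operatorname{Var}(|Z|^2)\le8\operatorname{tr}A^2$.

The isotropic case of (F4), with a universal constant, is due to Klartag and Lehec (2025b). The sharp isotropic bound is due to Chen and Klartag (2026), and the general form to Letwin (2026). As these are recent preprints, Appendix E includes a proof.

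**Notations.** The letters $c,C$ denote positive universal constants that may change between lines; numbered constants are fixed. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_{\rm HS}$ for the Frobenius norm, and $\|\cdot\|_p$ for the $L^p$ norm. The conditional law given $\langle u,Z\rangle=t$ always means the normalized restriction of the density to that hyperplane. This law is log-concave, so by induction every posterior of an adaptive scheme is log-concave.

## 3 General Potential Bound

We first study one exact measurement of an arbitrary log-concave vector $Z$. Let $T=\langle u,Z\rangle$ be non-constant, and define $\beta(t):=\min\{\mathbb P(T\le t),\mathbb P(T\ge t)\}$. The first lemma transfers a bound on a convex quadratic from the whole space to each individual section.

**Lemma 1.** *For every convex polynomial $F$ of degree at most two, and every $t$ with $\beta(t)>0$,*
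$$\mathbb E\big[|F(Z)|\,\big|\,T=t\big]\le C\beta(t)^{-1/8}\,\|F(Z)\|_2 .$$

Since the bound holds for each $t$, the polynomial may be chosen depending on $t$. Together with (F4), this shows that a measurement changes the mean and the covariance by a dimension-free amount.

**Lemma 2.** *Let $Z$ be isotropic, $m:=\mathbb E[Z\mid T]$ and $\Delta:=\operatorname{Cov}(Z\mid T)-I$. Then $\mathbb E|m|^2\le C$ and $\mathbb E\|\Delta\|_{\rm HS}^2\le C$.*

Lemma 2 cannot simply be summed over the rounds, because later posteriors are not isotropic. The following potential has bounded expected decrease from any starting covariance.

**Definition 1.** The *effective dimension* of a matrix $A\succeq0$ is $\Phi(A):=\operatorname{tr}\big(A(I+A)^{-1}\big)$.

**Lemma 3.** *There is a universal constant $C_1$ such that, for every log-concave $Z$ and every $u$,*
$$\mathbb E\,\Phi\big(\operatorname{Cov}(Z\mid\langle u,Z\rangle)\big)\ge\Phi\big(\operatorname{Cov}Z\big)-C_1 .$$

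The three lemmas are proved in Appendix A. To use them, we whiten the prior and apply Lemma 3 to the posterior in each round. This bounds the total variance that a scheme can explain, and the comparisons in the next section build on that bound.

## 4 Adaptive versus Fixed Designs

### 4.1 Exact Measurements

Our main result compares budgets with no loss in error (proof in Appendix B.1).

**Theorem 1.** *There is a universal integer $C_0$ such that, for every log-concave prior and every adaptive scheme with $n$ exact measurements,*
$$\operatorname{tr}\Big(\Sigma^{-1}\operatorname{Cov}\big(\mathbb E[X\mid y_1,\dots,y_n]\big)\Big)\le C_0n. \tag{1}$$
*Consequently,*
$$\tau_{C_0n}\le\mathcal R_n^0\le\tau_n .$$

For a Gaussian prior and linearly independent measurements, the left side of (1) equals $n$.

If the spectrum decays quickly, a constant factor in budget can correspond to a large factor in error. The next result keeps the budget close to $n$ (proof in Appendix B.2).

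**Theorem 2.** *For all integers $1\le r\le n$, we have $\tau_{n+r}\le e^{Cn/r}\,\mathcal R_n^0$. In particular, $\tau_{2n}\le C\,\mathcal R_n^0$.*

**Remark 1.** Both theorems apply to the uniform law on any convex body. The polynomial worst-case gains for Euclidean recovery mentioned in Sec. 1 therefore disappear on average over the body, once the budget is doubled.

### 4.2 Noisy Measurements

With noise, a fixed design repeats each of the top $k$ principal directions and chooses $k$ to balance bias against variance. This is again within a constant factor of every adaptive scheme (proof in Appendix C.1).

**Theorem 3.** *For every log-concave prior, every $\sigma\ge0$ and every $n\ge1$,*
$$\mathcal L_{2n}^\sigma\le\min_{0\le k\le2n}\Big(\frac{\sigma^2k^2}{n}+\tau_k\Big)\le C\,\mathcal R_n^\sigma .$$

### 4.3 Label Queries

Let $\psi_1,\dots,\psi_d$ be functions that are orthonormal in $L^2(\nu)$ for a probability measure $\nu$, and let $f=\sum_iX_i\psi_i$. An active learner observes $f$ exactly at $n$ adaptively chosen points, and incurs the risk $\mathbb E\|f-\hat f\|^2_{L^2(\nu)}$. Each label is a linear measurement of $X$, so this risk is at least $\mathcal R_n^0$.

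Principal components cannot be queried in this model. We replace them by points obtained from volume sampling (proof in Appendix C.2).

**Theorem 4.** *For every $\varepsilon>0$, there are $\lceil C_0n(1+1/\varepsilon)\rceil$ fixed points and a linear predictor based on their labels whose risk is at most $(1+\varepsilon)\mathcal R_n^0$. There are also $2n$ fixed points and a linear predictor whose risk is at most $C\,\mathcal R_n^0$. Both designs depend on the prior only through its covariance.*

## 5 Lower Bounds

We next ask how far the comparisons of Sec. 4 can be strengthened. Nonlinear decoding alone already forces some loss.

**Proposition 1.** *The constant in (1) must be at least $3/2$. If $2r$ divides $n$, the factor $e^{Cn/r}$ in Theorem 2 cannot be replaced by anything smaller than $n/(4r)$.*

Theorem 4 might suggest that adaptivity is also of little use for an arbitrary set of permitted queries and an arbitrary linear target. This holds for Gaussian priors, but it fails for log-concave ones.

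**Theorem 5.** *For each integer $\ell\ge1$ there are $c_\ell,C_\ell>0$ with the following property. For all integers $M\ge1$ and $D\ge2$, there is a log-concave vector $(\theta,W)$, with $\theta\in\mathbb R$, such that:*

1. *an adaptive scheme reading at most $(\ell D+1)M$ coordinates of $W$ estimates $\theta$ with mean squared error at most $C_\ell/M^2$;*
2. *every non-adaptive scheme reading at most $c_\ell D^\ell$ coordinates of $W$ has mean squared error at least $c_\ell/M$, even with a randomized design and a nonlinear estimator.*

Take $D$ to be a small power of $M$, and $\ell$ large. For any $\eta>0$, this gives a gain of order $n^{1-\eta}$ in squared error against any prescribed polynomial non-adaptive budget.

In the construction, a first stage of queries reveals which few of the remaining coordinates are informative about $\theta$. A fixed design misses all of them with constant probability. The proofs are in Appendix D.

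## 6 Mixture Priors

The comparison also extends to a mixture of $K$ log-concave laws. Revealing the component to the learner can only lower its risk. By Theorem 1, $\mathcal R_n^0$ is therefore at least the weighted average of the components' PCA errors at rank $C_0n$.

Now project $X$ onto the span of the $K$ component means and the top $C_0n$ eigenvectors of each component. The error is at most that same average. Hence
$$\mathcal L^0_{K(C_0n+1)}\le\mathcal R_n^0 ,$$
so adaptivity and nonlinear decoding together save at most a factor $O(K)$ in budget.

## 7 Conclusion

For Euclidean recovery under a log-concave prior, we showed that a fixed design with a linear decoder matches every adaptive scheme up to universal constants. We also showed that no such statement holds for scalar targets with restricted queries.

Three questions remain: **1)** the best value of $C_0$, which we did not try to optimize; **2)** the correct dependence on $n/r$ in Theorem 2, which lies between linear and exponential; and **3)** an analogue of Theorem 4 for noisy labels.

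## Appendix A: Proof of the General Potential Bound

### A.1 Proof of Lemma 1

Write $F$ for $F(Z)$, and assume that it is not almost surely zero. Let $f$ and $H$ be the density and distribution function of $T$, and put $\beta=\beta(t)$. The function $f\circ H^{-1}$ is concave and nonnegative on $(H(t)-\beta,H(t)+\beta)$. Hence
$$\tfrac34f(t)\le f(s)\le\tfrac54f(t)\qquad\text{whenever }|H(s)-H(t)|\le\beta/4. \tag{2}$$

Define $G(s,a):=f(s)\,\mathbb P(F\le a\mid T=s)$. The set $\{(z,a):F(z)\le a\}$ is convex, so $G$ is jointly log-concave by (F1).

Set $a=(200/\beta)^{1/8}\|F\|_8$. Markov's inequality gives
$$\mathbb P(|F|\ge a)\le\beta/200. \tag{3}$$

**Upper tail on the section.** Each of the two intervals $\{s:\beta/8\le\pm(H(s)-H(t))\le\beta/4\}$ has probability $\beta/8$. By (3), they contain points $t_-<t<t_+$ with $\mathbb P(F>a\mid T=t_\pm)\le1/25$. By (2),
$$G(t_\pm,a)\ge\tfrac34\cdot\tfrac{24}{25}f(t)=0.72f(t).$$
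Log-concavity gives $G(t,a)\ge0.72f(t)$, that is, $\mathbb P(F\le a\mid T=t)\ge0.72$.

**Lower tail on the section.** Suppose that $\mathbb P(F\le-3a\mid T=t)\ge1/5$. Then $G\ge f(t)/5$ on the segment from $(t,-3a)$ to $(t_+,a)$. On the first half of this segment, the second coordinate is at most $-a$. Therefore
$$\mathbb P(F\le-a)\ge\int_t^{(t+t_+)/2}G(s,-a)\,ds\overset{(a)}{\ge}\frac{f(t)(t_+-t)}{10}\overset{(b)}{\ge}\frac{\beta}{100}.$$
Here **(a)** uses that $G$ is nondecreasing in its second argument, and **(b)** uses $\beta/8\le H(t_+)-H(t)\le\frac54f(t)(t_+-t)$. This contradicts (3).

The two tail bounds give $\mathbb P(|F|\le3a\mid T=t)\ge1/2$. Applying (F2) to the conditional law yields $\mathbb E[|F|\mid T=t]\le Ca$. Finally, $\mathbb P(|F|\le\sqrt2\|F\|_2)\ge1/2$, so (F2) also gives $\|F\|_8\le C\|F\|_2$. ∎

### A.2 Proof of Lemma 2

Fix $t$ with $\beta=\beta(t)>0$. Applying Lemma 1 to $F(z)=\langle v,z\rangle$ for all unit vectors $v$ gives $|m(t)|\le C\beta^{-1/8}$.

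Let $E(t):=\mathbb E[ZZ^\top\mid T=t]-I$. For $P\succeq0$, the polynomial $F(z)=z^\top Pz-\operatorname{tr}P$ is convex. By (F4) applied to $P^{1/2}Z$, it satisfies $\|F(Z)\|_2\le\sqrt8\|P\|_{\rm HS}$. Lemma 1 then gives
$$|\operatorname{tr}(PE(t))|\le C\beta^{-1/8}\|P\|_{\rm HS}.$$
Taking $P$ to be the positive part of $E(t)$, and then its negative part, shows that $\|E(t)\|_{\rm HS}\le C\beta^{-1/8}$.

Since $\Delta=E-mm^\top$, both $|m(t)|^2$ and $\|\Delta(t)\|_{\rm HS}^2$ are at most $C\beta(t)^{-1/2}$. The variable $\beta(T)$ is uniform on $(0,1/2)$, so this bound has expectation at most a universal constant. ∎

### A.3 Proof of Lemma 3

If $\langle u,Z\rangle$ is constant, there is nothing to prove. Otherwise, let $A$ and $A'$ be the covariances before and after the measurement. Write $Z=\mathbb EZ+A^{1/2}\tilde Z$, with $\tilde Z$ isotropic on the range of $A$.

Let $m$ and $\Delta$ be the quantities of Lemma 2 for $\tilde Z$, extended by zero on $\ker A$. Then
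$$A'=A+A^{1/2}\Delta A^{1/2},\qquad\Delta\succeq-I,\qquad\mathbb E\Delta=-\mathbb E\,mm^\top,$$
where the last identity is the law of total covariance.

Put $R=(I+A)^{-1}$, $B=(I-R)^{1/2}$ and $W=B\Delta B$. We have
$$I+A'=R^{-1/2}(I+W)R^{-1/2},\qquad I+W\succeq I-B^2=R\succ0 .$$
Let $w_i$ and $v_i$ be the eigenvalues and orthonormal eigenvectors of $W$. Since $\Phi(A)=\operatorname{tr}(I-R)$,
$$
\begin{aligned}
\Phi(A)-\Phi(A')&=\operatorname{tr}\big(R[(I+W)^{-1}-I]\big)\\
&\overset{(a)}{=}-\operatorname{tr}(RW)+\sum_i\frac{v_i^\top Rv_i}{1+w_i}\,w_i^2\\
&\overset{(b)}{\le}-\operatorname{tr}(BRB\,\Delta)+\|\Delta\|_{\rm HS}^2 .
\end{aligned}
$$
Here **(a)** uses $\frac1{1+w}-1=-w+\frac{w^2}{1+w}$. Step **(b)** uses $v_i^\top Rv_i\le1+w_i$ and $\|W\|_{\rm HS}\le\|\Delta\|_{\rm HS}$.

Finally, $BRB=R(I-R)\preceq I/4$. The expected decrease is thus at most $\frac14\mathbb E|m|^2+\mathbb E\|\Delta\|_{\rm HS}^2$, which is bounded by Lemma 2. ∎

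## Appendix B: Analysis for Exact Measurements

Let $Z=\Sigma^{-1/2}X$. Up to a known scaling, exact measurements of $X$ are exact measurements of $Z$. Put $y=(y_1,\dots,y_n)$ and $\hat Z=\mathbb E[Z\mid y]$.

### B.1 Proof of Theorem 1

Let $A_t=\operatorname{Cov}(Z\mid y_1,\dots,y_t)$, so that $\Phi(A_0)=d/2$. Given the first $t-1$ outcomes, the posterior is log-concave and the next direction is fixed. Lemma 3 therefore gives $\mathbb E\Phi(A_n)\ge d/2-C_1n$.

For $x\ge0$ we have $x\ge\frac{4x}{1+x}-1$. Applying this to the eigenvalues of $A_n$,
$$\mathbb E\operatorname{tr}A_n\ge4\,\mathbb E\Phi(A_n)-d\ge d-4C_1n .$$
Hence $P:=\operatorname{Cov}\hat Z=I-\mathbb EA_n$ satisfies $0\preceq P\preceq I$ and $\operatorname{tr}P\le C_0n$, where $C_0=\lceil4C_1\rceil$. This is (1).

In the eigenbasis of $\Sigma$, the risk equals $\sum_i\lambda_i(1-P_{ii})$. The entries $P_{ii}$ lie in $[0,1]$ and sum to at most $C_0n$, so the risk is at least $\tau_{C_0n}$. The upper bound $\tau_n$ is attained by PCA. ∎

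### B.2 Proof of Theorem 2

Assume $d>n+r$, since otherwise $\tau_{n+r}=0$. We may assume that the directions in which $Z$ is measured are orthonormal. To arrange this, apply Gram–Schmidt and replace any redundant measurement by a new one; no information is lost.

Then $y=U(y)Z$, where $U(y)$ has orthonormal rows and row $t$ depends only on $y_1,\dots,y_{t-1}$. Taking conditional expectations gives $y=U(y)\hat Z$. By (1),
$$\mathbb E|y|^2\le\mathbb E|\hat Z|^2\le C_0n. \tag{4}$$

Let $V$ be the span of the top $n+r$ eigenvectors of $\Sigma$. The space $V\cap\ker U(y)$ has dimension at least $r$. Choose $r$ orthonormal vectors in it, measurably in $y$, as the rows of a matrix $U'(y)$. With $w=U'(y)Z$ and $\hat w(y)=U'(y)\hat Z$, we have
$$|X-\hat X|^2\ge\lambda_{n+r}\,|w-\hat w(y)|^2. \tag{5}$$

The density of $(y,w)$ at a point $(y^0,w^0)$ is the product of the successive conditional densities. Each factor is the same as for the fixed directions $U(y^0),U'(y^0)$. The product therefore equals the density at $(y^0,w^0)$ of a fixed orthogonal projection of $Z$. By (F3), it is at most $C^{n+r}$.

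A ball of radius $\rho\sqrt k$ in $\mathbb R^k$ has volume at most $(C\rho)^k$. Integrating first in $w$ and then in $y$, and using $r\le n$, we find a universal $C_2\ge1$ such that
$$\mathbb P\big(|y|^2\le4C_0n,\ |w-\hat w(y)|\le\delta\sqrt r\big)\le C_2^{\,n}\delta^r\qquad\text{for all }\delta>0 .$$
Choose $\delta=(4C_2^n)^{-1/r}$. By (4) and Markov's inequality, $|w-\hat w|>\delta\sqrt r$ with probability at least $1/2$. Then (5) gives $\mathcal R_n^0\ge\delta^2r\lambda_{n+r}/2$.

Combining this with Theorem 1,
$$\tau_{n+r}\le C_0n\lambda_{n+r}+\tau_{C_0n}\le\Big(\frac{2C_0n}{r\delta^2}+1\Big)\mathcal R_n^0\le e^{Cn/r}\,\mathcal R_n^0 .\qquad∎$$

## Appendix C: Analysis for Noisy Measurements and Label Queries

### C.1 Proof of Theorem 3

For $\gamma>0$, define $N(\gamma):=\sum_i\min(1,\lambda_i/\gamma)$. Let $S=X+\sqrt\gamma\,G$, where $G$ is an independent standard Gaussian vector. We first bound the error of estimating $X$ from $S$.

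**Lemma 4.** *There is a universal $c_1>0$ such that $\mathbb E\operatorname{tr}\operatorname{Cov}(X\mid S)\ge c_1\gamma N(\gamma)$.*

*Proof.* Suppose first that $N=N(\gamma)\ge1$. Work in the eigenbasis of $\Sigma$, with $Z_i=X_i/\sqrt{\lambda_i}$. Put $k=\#\{i:\lambda_i>\gamma\}$ and $s=\lfloor N\rfloor$, so that $s\ge k$ and $s\ge N/2$.

Let $J\supseteq\{1,\dots,k\}$ be an index set of size $s$, and let $\tilde X=(\sqrt{\max(\lambda_i,\gamma)}\,Z_i)_{i\in J}$. Write $h$ for differential entropy and $\mathrm I$ for mutual information. By (F3),
$$h(\tilde X)\ge\frac s2\log\gamma+\frac12\sum_{i\le k}\log\frac{\lambda_i}\gamma-Cs .$$
Since Gaussians maximize entropy at a given covariance,
$$\mathrm I(\tilde X;S)\le\mathrm I(X;S)\le\frac12\sum_i\log\Big(1+\frac{\lambda_i}\gamma\Big)\le\frac12\sum_{i\le k}\log\frac{\lambda_i}\gamma+\frac N2 .$$
Thus $h(\tilde X\mid S)\ge\frac s2\log\gamma-Cs$. The same maximum-entropy bound, applied to $\tilde X-\mathbb E[\tilde X\mid S]$, gives
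$$\sum_{i\in J}\max(\lambda_i,\gamma)\,\mathbb E\operatorname{Var}(Z_i\mid S)\ge cs\gamma. \tag{6}$$

The numbers $\lambda_i/\gamma$, for $i>k$, lie in $[0,1]$ and sum to at least $s-k$. After scaling them down to have sum $s-k$, they form a convex combination of indicators of sets of size $s-k$. We can therefore choose $J$ at random so that $\mathbb P(i\in J)\le\lambda_i/\gamma$ for every $i>k$. Averaging (6) over $J$ proves the claim.

If $N(\gamma)<1$, then $\gamma>\operatorname{tr}\Sigma$ and $\gamma N(\gamma)=\operatorname{tr}\Sigma$. The error is nondecreasing in the noise level, so the claim follows from the case $\gamma=\operatorname{tr}\Sigma$, where $N=1$. ∎

**First inequality.** For $1\le k\le\min(2n,d)$, measure each of the top $k$ eigenvectors $\lfloor2n/k\rfloor\ge n/k$ times and average. The error is at most $\sigma^2k^2/n+\tau_k$. For $k=0$, output zero. Values $k>d$ do not lower the minimum.

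**Second inequality.** Noise can be simulated, so Theorem 2 gives $\tau_{2n}\le C\mathcal R_n^0\le C\mathcal R_n^\sigma$. This settles the case $\sigma=0$.

For $\sigma>0$, reveal $S$ to the learner before the first round. Every subsequent posterior $\mu$ has density proportional to $e^{-V(x)-|x|^2/(2\gamma)}$, with $V$ convex. By the Brascamp–Lieb inequality, $\mu$ and all of its exponential tilts have covariance at most $\gamma I$. Hence
$$\log\mathbb E_\mu e^{\langle v,X-\mathbb E_\mu X\rangle}\le\gamma|v|^2/2\qquad\text{for all }v.$$
The variational formula for relative entropy then gives $|\mathbb E_{\mu'}X-\mathbb E_\mu X|^2\le2\gamma\,\mathrm{KL}(\mu'\|\mu)$ for any law $\mu'$.

Let $\mu'$ be the posterior after one more measurement. The expectation of $\mathrm{KL}(\mu'\|\mu)$ is the mutual information of that measurement, which is at most $\frac12\log(1+\gamma/\sigma^2)\le\gamma/(2\sigma^2)$. By the law of total variance, each round lowers the expected trace of the posterior covariance by at most $\gamma^2/\sigma^2$. Lemma 4 now gives
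$$\mathcal R_n^\sigma\ge c_1\gamma N(\gamma)-n\gamma^2/\sigma^2 .$$

By continuity, there is $\gamma>0$ with $c_1N(\gamma)=2n\gamma/\sigma^2$. For this choice, $\mathcal R_n^\sigma\ge c_1\gamma N/2$. With $k=\#\{i:\lambda_i>\gamma\}\le N$, we obtain
$$\tau_k\le\gamma N\le C\mathcal R_n^\sigma,\qquad\frac{\sigma^2k^2}n\le\frac{\sigma^2N^2}{n}=\frac{2\gamma N}{c_1}\le C\mathcal R_n^\sigma .$$
Together with $\tau_{2n}\le C\mathcal R_n^\sigma$, these bounds show that the index $\min(k,2n)$ gives a value at most $C\mathcal R_n^\sigma$. ∎

### C.2 Proof of Theorem 4

We use the volume-sampling bound of Guruswami and Sinop (2012), which we derive for a general measure $\nu$.

Let $\phi(z)=\Sigma^{1/2}(\psi_1(z),\dots,\psi_d(z))^\top$. Then $f(z)=\langle\phi(z),Z\rangle$ and $\int\phi\phi^\top d\nu=\Sigma$. The best linear predictor from the labels at $z_1,\dots,z_m$ has risk
$$\int\operatorname{dist}^2\big(\phi(z),\operatorname{span}\{\phi(z_1),\dots,\phi(z_m)\}\big)\,d\nu(z).$$
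If $m\ge d$, suitable points make this zero, so assume $m<d$.

Let $G_m$ be the Gram determinant of $\phi(z_1),\dots,\phi(z_m)$. When $G_m>0$, the squared distance above equals $G_{m+1}/G_m$, with $z_{m+1}=z$. By the Cauchy–Binet formula, $\int G_m\,d\nu^{\otimes m}=m!\,e_m$, where $e_m$ is the $m$-th elementary symmetric polynomial in the $\lambda_i$.

Draw the points with density proportional to $G_m$. The expected risk is $(m+1)e_{m+1}/e_m$. For $k\le m$, every set of $m+1$ indices contains at least $m+1-k$ indices larger than $k$, so $(m+1-k)e_{m+1}\le e_m\tau_k$. Some choice of points therefore has risk at most
$$\frac{m+1}{m+1-k}\,\tau_k .$$
For the first claim, take $k=C_0n$ and apply Theorem 1. For the second, take $m=2n$ and $k=n+\lceil n/2\rceil$. The prefactor is then at most $4$, and Theorem 2 applies. ∎

## Appendix D: Deferred Proofs from Section 5

### D.1 Proof of Proposition 1

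Let $X$ consist of $q$ blocks of $b$ independent standard exponential variables, up to centering. Then $\tau_k=qb-k$ for $k\le qb$.

Measure the $b-1$ consecutive differences in each block, so that $n=q(b-1)$. By memorylessness, the minimum of a block is independent of its differences and has variance $1/b^2$. The risk is therefore $q\cdot b/b^2=q/b$.

For $b=2$, the left side of (1) equals $2q-q/2=3n/2$. For $q=2r$ and $b=1+n/(2r)$, we have $\tau_{n+r}=r$, and hence $\tau_{n+r}/\mathcal R_n^0\ge b/2\ge n/(4r)$. ∎

### D.2 Proof of Theorem 5

In this proof, constants may depend on $\ell$.

**The prior.** Put $\delta=M^{-1/2}$. For $\xi\in[0,1]^{\ell\times D}$ and $v\in\{1,\dots,D\}^\ell$, define the affine function
$$a_v(\xi)=1-D\sum_{j=1}^\ell\xi_{j,v_j}.$$
The vector $W$ has $M$ blocks. Block $b$ consists of an array $\xi^b$ and of numbers $e_v^b$, one for each $v$.

For a number $\kappa$ fixed below, give $(\theta,W)$ the density proportional to $\exp(\kappa\theta-\sum_{b,v}e_v^b)$ on the polyhedron
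$$0\le\theta\le\delta,\qquad\xi^b\in[0,1]^{\ell\times D},\qquad e_v^b\ge0,\qquad e_v^b\ge a_v(\xi^b)+\theta .$$
This density is log-concave. Given $\theta$, the arrays $\xi^b$ are i.i.d. with a law $\mathbb P_\theta$ whose density is proportional to
$$w_\theta(\xi)=\exp\Big(-\sum_v(a_v(\xi)+\theta)_+\Big).$$
Given $\theta$ and the arrays, the variables $e_v^b-(a_v(\xi^b)+\theta)_+$ are independent standard exponentials.

**Counting informative coordinates.** For $s\in[0,1]$, let $N_s(\xi)=\#\{v:a_v(\xi)>-s\}$. When $\xi$ is uniform on the cube,
$$\mathbb EN_s=\frac{(1+s)^\ell}{\ell!},\qquad\mathbb EN_1^2\le6^\ell,\qquad\mathbb P(N_0\ge1)\ge(1-e^{-1/\ell})^\ell .$$
The first identity is the volume of a simplex. The second holds because $N_1$ is at most a product of $\ell$ independent $\mathrm{Bin}(D,2/D)$ variables. For the third, it suffices that every row has an entry below $1/(\ell D)$.

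Moreover, $e^{-2N_1}\le w_\theta\le1$ and $|w_\theta-w_0|\le\theta N_1$. By Jensen's inequality, the normalizing constant of $w_\theta$ lies in $[c,1]$. Thus the density of $\mathbb P_\theta$ lies between $e^{-2N_1}$ and $C$. It follows, uniformly in $\theta\in[0,\delta]$, that
$$\mathbb P_\theta(N_0\ge1)\ge c,\quad\mathbb E_\theta N_0^2\le C,\quad|\mathbb E_\theta N_0-\mathbb E_0N_0|\le C\delta,\quad\mathbb E_\theta(N_\delta-N_0)\le C\delta. \tag{7}$$
For the first bound, restrict to $\{N_1\le C'\}$ with $C'$ large and use Markov's inequality. We now set $\kappa=M\,\mathbb E_0N_0$.

**The adaptive scheme.** Read all the arrays. In each block with $N_0\ge1$, read one coordinate $e_v^b$ with $a_v(\xi^b)>0$. Output the minimum of $\delta$ and the observed values $e_v^b-a_v(\xi^b)$.

Let $K$ be the number of such blocks. Given $K\ge1$, the error is at most an exponential variable of rate $K$. If $K=0$, it is at most one. The risk is thus at most $8\,\mathbb E(K+1)^{-2}$. Given $\theta$, the variable $K$ is binomial with $M$ trials and success probability at least $c$. Hence the risk is at most $C/M^2$.

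**Non-adaptive schemes.** Fix a design with $Q$ coordinates, and reveal all the arrays for free. For each fixed $(b,v)$, the density bound gives $\mathbb P(a_v(\xi^b)>-\delta)\le CD^{-\ell}$. If $Q\le cD^\ell$, then with probability at least $3/4$ every queried $e_v^b$ has $a_v(\xi^b)\le-\delta$.

This event depends only on the arrays. On it, the likelihood of the queried $e_v^b$ does not depend on $\theta$. The posterior density of $\theta$ is then proportional to $e^{\kappa\theta}\prod_bw_\theta(\xi^b)$ on $[0,\delta]$. Its logarithm is Lipschitz with constant
$$\Lambda=\Big|\kappa-\sum_bN_0(\xi^b)\Big|+\sum_b\big(N_\delta(\xi^b)-N_0(\xi^b)\big).$$

By (7) and conditional independence, $\mathbb E\Lambda\le C(\sqrt M+M\delta)\le C/\delta$. So with probability at least $1/2$, the event above holds and also $\Lambda\delta\le4C$. The posterior density is then within a constant factor of the uniform density on $[0,\delta]$, and its variance is at least $c\delta^2=c/M$. Conditioning on the seed extends the bound to randomized designs. ∎

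## Appendix E: Proof of the Thin-Shell Inequality (F4)

This appendix contains no new result. It gives the moment-measure argument of Chen and Klartag (2026) and Letwin (2026) in the form we need.

**Reduction.** Convolve the law $\mu$ of $Z$ with a small Gaussian, restrict it to a large ball, and recenter. Moments of order at most four converge under this approximation. We may therefore assume that $\mu$ has density $e^{-V}$ on an open ball, where $V$ is smooth and convex with bounded derivatives of all orders.

For such $\mu$, there is a smooth convex $\varphi:\mathbb R^d\to\mathbb R$ with the following properties (Cordero-Erausquin and Klartag, 2015; Klartag, 2014, Thm. 1). The measure $\pi=e^{-\varphi}dx$ is a probability measure, $\nabla\varphi$ is a diffeomorphism onto the ball that pushes $\pi$ to $\mu$, and $H=\nabla^2\varphi$ is positive definite and bounded.

**A differential inequality.** Subscripts denote partial derivatives, $H^{ij}$ are the entries of $H^{-1}$, and repeated indices are summed. The change of variables formula reads
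$$\log\det H=-\varphi+V(\nabla\varphi). \tag{8}$$
Define $Lg=H^{ij}g_{ij}-V_j(\nabla\varphi)g_j$. Differentiating (8) once shows that $Lg=e^{\varphi}\partial_i(e^{-\varphi}H^{ij}g_j)$, so $L$ is symmetric with respect to $\pi$. Differentiating twice gives
$$LH=Q-H+H\,\nabla^2V(\nabla\varphi)\,H,\qquad Q_{ab}:=\operatorname{tr}\big(H^{-1}(\partial_aH)H^{-1}(\partial_bH)\big).$$

Let $S=\operatorname{tr}H^2$ and $\Gamma=H^{ij}\operatorname{tr}(\partial_iH\,\partial_jH)$. At a given point, rotate coordinates so that $H=\operatorname{diag}(h_i)$. Symmetrizing in $a$ and $i$, and using $h_a/h_i+h_i/h_a\ge2$,
$$\operatorname{tr}(HQ)=\sum_{a,i,j}\varphi_{aij}^2\frac{h_a}{h_ih_j}\ge\sum_{a,i,j}\frac{\varphi_{aij}^2}{h_j}=\Gamma .$$
Since $V$ is convex, it follows that
$$\tfrac12LS=\operatorname{tr}(H\,LH)+\Gamma\ge2\Gamma-S. \tag{9}$$

**Integration.** The function $L\varphi=d-\langle\nabla V(\nabla\varphi),\nabla\varphi\rangle$ is bounded, and $\varphi$ has compact sublevel sets. Hence
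$$\int_{\{\varphi<2k\}}H^{ij}\varphi_i\varphi_j\,d\pi=\int(2k-\varphi)_+\,L\varphi\,d\pi=O(k).$$
Let $\chi_k=\eta(\varphi/k)$, where $\eta$ is smooth, takes values in $[0,1]$, equals one on $(-\infty,1]$, and vanishes on $[2,\infty)$. The last display gives $\int|L\chi_k|\,d\pi=O(1/k)$.

As $S$ is bounded, $\int\chi_kLS\,d\pi=\int S\,L\chi_k\,d\pi\to0$. Multiplying (9) by $\chi_k$ and applying Fatou's lemma yields $2\int\Gamma\,d\pi\le\int S\,d\pi$.

Integration by parts gives $\int H\,d\pi=\int\nabla\varphi\,\nabla\varphi^\top d\pi=A$. Apply the Brascamp–Lieb inequality $\operatorname{Var}_\pi(g)\le\int H^{ij}g_ig_j\,d\pi$ to each entry of $H$. This gives $\int S\,d\pi-\operatorname{tr}A^2\le\int\Gamma\,d\pi$, and therefore
$$\int S\,d\pi\le2\operatorname{tr}A^2. \tag{10}$$

**Conclusion.** For centered $g$, let $\|g\|_{H^{-1}}=\sup\{\int g\zeta\,d\mu:\int|\nabla\zeta|^2d\mu\le1\}$. Under our regularity assumptions, smooth Lipschitz test functions $\zeta$ suffice. As in Fathi (2019), integration by parts gives
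$$\int z_i\,\zeta\,d\mu=\int H_{ij}\,\zeta_j(\nabla\varphi)\,d\pi .$$
By Cauchy–Schwarz, $\sum_i\|z_i\|_{H^{-1}}^2\le\int S\,d\pi$.

Barthe and Klartag (2020) show that $\operatorname{Var}_\mu(g)\le\sum_i\|\partial_ig\|_{H^{-1}}^2$ for log-concave $\mu$, whenever $g$ is locally Lipschitz, $g$ and $\nabla g$ are square integrable, and $\int\nabla g\,d\mu=0$. Taking $g(z)=|z|^2$ and using (10) gives $\operatorname{Var}(|Z|^2)\le4\int S\,d\pi\le8\operatorname{tr}A^2$. ∎
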